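# Approximate Recovery of Weakly Coupled Ising Models with Private Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two Ising models on $p$ nodes have the same edges inside a known cluster of linear size. The owner of samples from the first model wants to recover these edges with at most $z$ errors. It may also use $n_2$ independent samples from the second model, provided that its estimate is $(\varepsilon,\delta)$-differentially private with respect to them. We determine the sample complexity, including the leading constant, for ferromagnets with a common coupling $\lambda$, at most $k$ edges, and degree at most $d=o(1/\lambda)$. The parameters scale polynomially in $p$, $\varepsilon$ is fixed, and $p^{-O(1)}\le\delta=o(1/n_2)$. Suppose, for example, that $\lambda=p^{-o(1)}$ and that a constant fraction of errors is tolerated. Without privacy, an equal number of side samples halves the sample complexity. With privacy, it gives no first-order gain once $k\ge p^{2/5}$. For a single graph in the same class, private recovery with $z$ errors has the same threshold as unconstrained recovery with $\min\{z,\lambda^{-2}\}$ errors.**

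## I. Introduction

A graphical model describes the conditional dependencies of a random vector by a graph [1]. Related populations often have graphs with a common part. Gene interaction networks of different cancers are one example [2]. Samples from one population then carry side information about the other.

Sihag and Tajer [3] studied two Ising models that agree on a known cluster, under a criterion that tolerates $z$ wrong edge decisions. Their formulation offers two ways to save samples: tolerating errors and using side information. Their decoder has unrestricted access to both data sets. When the second data set belongs to someone else, such as another hospital, the estimate may have to protect its records. We ask how much of the two savings survives under differential privacy [4].

For weakly coupled models we give necessary and sufficient conditions that agree in the leading constant. Under the assumptions of Section III, privacy costs nothing at first order if $z\le\lambda^{-2}p^{o(1)}$, where $\lambda$ is the coupling. If $z$ is polynomially larger and the side samples are needed, privacy strictly increases their number. It can eliminate either saving entirely. The obstruction is a set of node pairs whose empirical correlations fall between those of edges and non-edges. These pairs can be too few to affect the distortion and still be numerous enough to reveal individual samples.

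Information-theoretic bounds for a single Ising model are given in [5] for exact recovery and in [6] for approximate recovery. Pairs of similar models are studied in [3] and [7], and a transfer learning estimator is analyzed in [8]. These studies impose no privacy constraint. Our unconstrained thresholds serve as a baseline. They are the Ising counterparts of known thresholds for Gaussian variable selection [9], [10].

The closest work on privacy is [11]. It shows that exact structure learning takes a number of samples logarithmic in $p$ under $(\varepsilon,\delta)$-privacy, and polynomial in $p$ under pure or concentrated privacy. We know of no earlier $(\varepsilon,\delta)$ lower bound for this problem that exceeds the unconstrained threshold in our parameter range.

Our converse uses the resampling step of fingerprinting arguments [12]–[14], which have also been applied in the presence of public data [15]. Those arguments draw the unknown means from a prior spread over an interval. No such prior is available here, since every coupling is $0$ or $\lambda$. In [16], a fingerprinting code is hidden among padding columns to obtain lower bounds at low accuracy. In contrast to these constructions, we obtain the intermediate values from rare deviations of the samples themselves. Counting these deviations gives the exact constant. The matching decoder builds on propose-test-release [17] and on the idea of charging privacy loss only to uncertain decisions [18].

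## II. Graph Model

Let $\mathcal G_i\triangleq(V,E_i)$, $i\in\{1,2\}$, be undirected graphs on $V\triangleq\{1,\dots,p\}$. We call them layers 1 and 2. For $X\in\{-1,1\}^p$ and a pair of distinct nodes $e=\{u,v\}$, write $X^e\triangleq X^uX^v$. Layer $i$ has the distribution

$$f_i(X)=\frac1{Z_i}\exp\Big(\lambda\sum_{e\in E_i}X^e\Big),\tag{1}$$

where $\lambda>0$ is known, $Z_i$ is the normalizing constant, and each edge is counted once.

Layer $i$ produces the samples $\mathbf X_i\triangleq(X_{i,1},\dots,X_{i,n_i})$. All $n_1+n_2$ samples are independent. We define

$$S_i^e\triangleq\sum_{j=1}^{n_i}X_{i,j}^e .\tag{2}$$

Logarithms are natural, and their base is written $\mathrm e$.

## III. Problem Formulation

### A. Graph Similarity Models

Fix $\eta,\gamma\in(0,1]$. Let $V_c\subseteq V$ be a known cluster of size $q\triangleq\lfloor\eta p\rfloor$, and let $k_c\triangleq\lfloor\gamma k\rfloor$. We use the class of [3].

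**Definition 1.** *The class $\bar{\mathcal I}$ contains the pairs $(\mathcal G_1,\mathcal G_2)$ such that each graph has at most $k$ edges and maximum degree at most $d$, and both graphs induce on $V_c$ the same edge set $E_c$, with $|E_c|\le k_c$.*

### B. Recovery Criterion

A decoder $\psi$ is a possibly randomized map from $(\mathbf X_1,\mathbf X_2)$ to a set $\hat E$ of pairs in $V_c$. For an integer $z\ge0$, its maximal error probability is

$$\mathsf P\triangleq\max_{(\mathcal G_1,\mathcal G_2)\in\bar{\mathcal I}}\mathbb P\big[|\hat E\,\Delta\,E_c|>z\big].\tag{3}$$

We count errors on the shared edges, since these are what the side information concerns. A decoder that recovers both whole graphs within distortion $z$, as in [3], also recovers $E_c$ within distortion $z$. Our necessary conditions therefore apply to that criterion too.

**Definition 2.** *A decoder is $(\varepsilon,\delta)$-private if, for every $\mathbf X_1$, all $\mathbf X_2,\mathbf X_2'$ that differ in one sample, and every set $\mathcal E$ of outputs,*

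$$\mathbb P[\psi(\mathbf X_1,\mathbf X_2)\in\mathcal E]\le \mathrm e^{\varepsilon}\,\mathbb P[\psi(\mathbf X_1,\mathbf X_2')\in\mathcal E]+\delta .\tag{4}$$

The samples of layer 1 are not protected. The definition covers the output of any interactive protocol in which the view of layer 1 is differentially private with respect to $\mathbf X_2$. Decoders that need not satisfy (4) are called *unconstrained*.

### C. Scaling Regime

All results concern $p\to\infty$ under the following assumptions. The constants $\varepsilon>0$ and $\theta\in(0,1)$ are fixed, and

$$\lambda d\to0,\qquad 1\le k_c\le qd/4,\qquad z\le\theta k_c,\qquad n_2\delta\to0,\qquad \log(1/\delta)=O(\log p).\tag{5}$$

The choice $\delta=n_2^{-2}$ is admissible. We parametrize the problem by

$$k=p^{\kappa+o(1)},\qquad 1+z=p^{\zeta+o(1)},\qquad \lambda=p^{-\beta+o(1)},\qquad n_i=(r_i+o(1))\frac{2\log p}{\lambda^2},\tag{6}$$

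with constants $0\le\zeta\le\kappa<2$, $\beta\ge0$, $r_1\ge0$ and $r_2>0$. Exact recovery has $\zeta=0$. The linear distortion $z=\lfloor\theta k_c\rfloor$ has $\zeta=\kappa$.

## IV. Main Results

The conditions are stated in terms of

$$R_0(\zeta)\triangleq\big(\sqrt{2-\zeta}+\sqrt{\kappa-\zeta}\big)^2,\tag{7}$$

$$J\triangleq\big\{x\in\mathbb R:\ |x|\le\sqrt{2-\zeta},\ \ |x-\sqrt{r_1}|\le\sqrt{\kappa-\zeta}\big\}.\tag{8}$$

The interval $J$ is nonempty exactly when $r_1\le R_0(\zeta)$. In that case, for $b\le\zeta$, let

$$R(b)\triangleq\max_{x\in J}\Big(\sqrt{2-b-x^2}+\sqrt{\kappa-b-(x-\sqrt{r_1})^2}\Big)^2 .\tag{9}$$

### A. Sufficient Conditions

The decoder first settles every pair that layer 1 can settle alone. It decides the remaining pairs by a randomized threshold on $S_2^e$. These decisions are released only after a private test indicates that few pairs lie near the threshold.

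**Theorem 1.** *Assume (5) and (6), and let $b=\min\{\zeta,2\beta\}$. Suppose that either $r_1>R_0(\zeta)$, or $r_1\le R_0(\zeta)$ and*

$$r_2>R(b).\tag{10}$$

*Then there is an $(\varepsilon,\delta)$-private decoder with $\mathsf P\to0$ that uses $O(p^2(n_1+n_2))$ arithmetic operations. For unconstrained decoders the same holds with $b=\zeta$.*

The proof is in Appendix B.

### B. Necessary Conditions

**Theorem 2.** *Assume (5) and (6), and let $b=\min\{\zeta,2\beta\}$. Suppose that $r_1<R_0(\zeta)$ and*

$$r_2<R(b).\tag{11}$$

*Then every $(\varepsilon,\delta)$-private decoder has $\mathsf P\ge\frac12-o(1)$. If $\zeta=\kappa$, then $\mathsf P\to1$. These conclusions persist when $\varepsilon$ grows as $o(\log p)$. For unconstrained decoders they hold with $b=\zeta$.*

The proof is in Appendix C. In Theorem 2, the assumption $\lambda d\to0$ can be replaced by $\lambda\to0$ and $\lambda k/p\to0$. To see this, apply the theorem to the subclass with degree bound $\lceil4k_c/q\rceil$.

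To interpret the conditions, first take $b=\zeta$. The vectors

$$\big(x,\sqrt{2-\zeta-x^2}\big)\quad\text{and}\quad\Big(\sqrt{r_1}-x,\sqrt{\kappa-\zeta-(x-\sqrt{r_1})^2}\Big)$$

have lengths $\sqrt{2-\zeta}$ and $\sqrt{\kappa-\zeta}$. They are parallel at $x=\sqrt{r_1(2-\zeta)/R_0(\zeta)}\in J$. The triangle inequality therefore gives

$$R(\zeta)=R_0(\zeta)-r_1 .\tag{12}$$

Thus the unconstrained boundary is $r_1+r_2=R_0(\zeta)$, and the samples of the two layers are interchangeable. With privacy there are two regimes.

1. $\zeta\le2\beta$: The private and unconstrained boundaries coincide. This regime includes exact recovery. It also includes the setting of [3, Corollary 1], with $k,d$ fixed and $\lambda=\Theta(1/p)$, where the threshold for equal sample sizes is $2\lambda^{-2}\log p$.

2. $\zeta>2\beta$: For every $r_1<R_0(\zeta)$, privacy strictly increases the required $r_2$. Moreover, both square roots in (9) are at least $\sqrt{\zeta-2\beta}$ on $J$, so
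$$R(2\beta)\ge4(\zeta-2\beta).\tag{13}$$
Fewer than about $8\lambda^{-2}\log(z\lambda^2)$ private samples therefore cannot make up for any fixed fractional shortfall in layer 1. The required $r_2$ jumps to zero as $r_1$ crosses $R_0(\zeta)$, whereas (12) reaches zero continuously.

We call $r^*$ the *threshold* of a parameter $r$ if $\mathsf P\to0$ is achievable for every $r>r^*$ and for no $r<r^*$. The first corollary takes equal sample sizes and linear distortion, as in the necessary conditions of [3].

**Corollary 1** (Value of private side information)**.** *Assume (5) and (6), with $r_1=r_2=r$ and $z=\lfloor\theta k_c\rfloor$. The threshold of $r$ is $2-\kappa$ if layer 2 is ignored, and $(2-\kappa)/2$ if it is used without constraint. With privacy it is*

$$r^*=\min\left\{2-\kappa,\ \frac{2-b+\sqrt{(2-b)^2-(2-\kappa)^2}}{2}\right\},\qquad b=\min\{\kappa,2\beta\}.\tag{14}$$

*Private side information gives the full factor of two if and only if $\kappa\le2\beta$. It gives no first-order gain if and only if $\kappa\ge(2+8\beta)/5$.*

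*Proof.* Here $R_0(\zeta)=2-\kappa$. The unconstrained claims follow from (12), letting $r_2$ be arbitrarily small for the first one.

For $r\le2-\kappa$ we have $J=\{\sqrt r\}$, and (10) becomes

$$\sqrt r-\sqrt{2-b-r}>\sqrt{\kappa-b}.$$

The left side increases with $r$, and equality holds at the second entry of (14). That entry equals $(2-\kappa)/2$ exactly when $b=\kappa$. It is at least $2-\kappa$ exactly when $2-\kappa\le4(\kappa-b)$. Since $\kappa<2$, this is equivalent to $5\kappa\ge2+8\beta$. ∎

Taking $\eta=\gamma=1$ and $n_1=0$ gives the problem of learning one whole graph, with all samples protected. The maximum in (9) is then attained at $x=0$, which yields the following.

**Corollary 2** (Single graphs)**.** *Assume (5) and (6), with $\eta=\gamma=1$ and $n_1=0$. The threshold of $r_2$ is $R_0(\zeta)$ without privacy and $R_0(\min\{\zeta,2\beta\})$ with privacy. In particular, if $\lambda=p^{-o(1)}$, then for every fixed $\theta<1$, private recovery with $\lfloor\theta k\rfloor$ errors has the same threshold as exact recovery.*

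Table I collects the case $\lambda=p^{-o(1)}$, in which (5) forces $\kappa\le1$. For a single graph with $\kappa=1$, privacy multiplies the sample complexity of approximate recovery by $3+2\sqrt2$.

**TABLE I.** Thresholds for $\lambda=p^{-o(1)}$, in units of $2\lambda^{-2}\log p$ samples. Approximate recovery refers to $z=\lfloor\theta k_c\rfloor$.

| Setting | Approx. recovery (unconstrained) | Approx. recovery (private) | Exact recovery (both cases) |
|---|---|---|---|
| Single graph | $2-\kappa$ | $(\sqrt2+\sqrt\kappa)^2$ | $(\sqrt2+\sqrt\kappa)^2$ |
| $n_1=n_2$, $\ \kappa\le\frac25$ | $1-\kappa/2$ | $1+\sqrt{\kappa-\kappa^2/4}$ | $\frac12(\sqrt2+\sqrt\kappa)^2$ |
| $n_1=n_2$, $\ \frac25\le\kappa\le1$ | $1-\kappa/2$ | $2-\kappa$ | $\frac12(\sqrt2+\sqrt\kappa)^2$ |

## V. Conclusion

For weakly coupled Ising models, we have found the first-order sample complexity of recovering shared edges with private side information. The result covers distortion levels from zero to any fixed fraction of the shared-edge budget. Privacy is free at first order up to a distortion of about $\lambda^{-2}$. Beyond that level it limits the savings from both approximate recovery and side information, and it can remove either one. The sharp threshold when $\lambda d$ does not vanish remains open.

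## Appendix A: Preliminaries

Throughout the appendices, $p$ is large enough that $\lambda d\le1/4$. All $o(1)$ terms are uniform over graphs and node pairs.

We use three standard facts about the model (1) on a graph $H$ of maximum degree at most $d$. Let $m_e\triangleq\mathbb E[X^e]$ and $\rho\triangleq\tanh\lambda$.

- Correlations are nonnegative and do not decrease when edges are added [19].
- The correlation $m_{\{u,v\}}$ is at most the sum of $\rho^{\ell}$ over all self-avoiding paths from $u$ to $v$, where $\ell$ is the length of the path [20].
- If $d\rho<1$, the Glauber dynamics has spectral gap at least $(1-d\rho)/p$ [21, Theorem 13.1 and the proof of Theorem 15.1]. Equivalently, every function $g$ satisfies
$$\operatorname{Var}g\le\frac1{1-d\rho}\sum_{u\in V}\mathbb E\operatorname{Var}\big(g\mid (X^v)_{v\ne u}\big).\tag{15}$$

**Lemma 1.** *If $\lambda d\le1/4$, then $0\le m_e\le1/3$ and $|m_e-\lambda\mathbf 1\{e\in H\}|\le2\lambda^2d$. Moreover, for all real coefficients $(t_e)$ indexed by the node pairs,*

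$$\operatorname{Var}\Big(\sum_et_eX^e\Big)\le4\sum_et_e^2 .\tag{16}$$

*Proof.* At most $d^{\ell-1}$ paths of length $\ell$ join two given nodes. Hence

$$0\le m_e-\rho\mathbf 1\{e\in H\}\le\frac{\rho^2d}{1-\rho d}.$$

Together with $\lambda-\lambda^3/3\le\rho\le\lambda$, this gives the first two claims.

For (16), apply (15) first to the quadratic form and then to the resulting linear forms, which have mean zero:

$$\operatorname{Var}\Big(\sum_et_eX^e\Big)\le\frac43\sum_u\mathbb E\Big(\sum_{v\ne u}t_{\{u,v\}}X^v\Big)^2\le\frac{16}9\sum_u\sum_{v\ne u}t_{\{u,v\}}^2=\frac{32}9\sum_et_e^2 .\qquad∎$$

For a pair $e$ in $V_c$, define

$$U_e\triangleq\frac{S_1^e}{\sqrt{2n_1\log p}},\qquad W_e\triangleq\frac{S_2^e}{\sqrt{2n_2\log p}},\tag{17}$$

with $U_e=0$ if $n_1=0$. Let $D_e$ be the Euclidean distance from $(U_e,W_e)$ to $(\sqrt{r_1},\sqrt{r_2})$ if $e\in E_c$, and to $(0,0)$ otherwise.

**Lemma 2.** *For every fixed $t>0$, we have $\mathbb P[D_e^2>t]\le p^{-t+o(1)}$.*

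*Proof.* By Lemma 1 and (6), the mean of $(U_e,W_e)$ is within $o(1)$ of the indicated center. Let $Y_i=(S_i^e-\mathbb ES_i^e)/\sqrt{n_i}$, with $Y_1=0$ if $n_1=0$.

Hoeffding's lemma gives $\mathbb E\,\mathrm e^{sY_i}\le\mathrm e^{s^2/2}$. Averaging over a centered Gaussian $s$ of variance $u<1$ yields $\mathbb E\,\mathrm e^{uY_i^2/2}\le(1-u)^{-1/2}$. By independence,

$$\mathbb P[D_e^2>t]\le\mathbb P\big[Y_1^2+Y_2^2>2(t-o(1))\log p\big]\le(1-u)^{-1}p^{-u(t-o(1))}.$$

Take $u=1-1/\log p$. ∎

## Appendix B: Proof of Theorem 1

### A. The Decoder

For $c>0$, let $J_c$ be the set (8) with $\zeta-c$ in place of $\zeta$. These compact sets decrease to $J$ as $c\downarrow0$. By the hypothesis and continuity, there are constants $c\in(0,1)$ and $\mu>0$ such that

$$\sqrt{2-b+c-x^2}+\sqrt{\kappa-b+c-(x-\sqrt{r_1})^2}+2\mu\le\sqrt{r_2}\qquad\text{for all }x\in J_c.\tag{18}$$

If $J$ is empty, we choose $c$ so that $J_c$ is empty.

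*Stage 1.* Reject $e$ if $|U_e-\sqrt{r_1}|>\sqrt{\kappa-\zeta+c}$. Otherwise, accept $e$ if $|U_e|>\sqrt{2-\zeta+c}$. The undecided pairs form the list $\mathcal L=\{e:U_e\in J_c\}$. This stage uses only $\mathbf X_1$. If $\mathcal L$ is empty, stop.

*Stage 2.* For $e\in\mathcal L$, set

$$h_e\triangleq\frac{3\log p}{\mu}\Big(W_e-\sqrt{2-b+c-U_e^2}-\mu\Big),\qquad \Gamma\triangleq\sum_{e\in\mathcal L}\mathrm e^{-|h_e|}.\tag{19}$$

Replacing one sample of $\mathbf X_2$ changes each $h_e$, and hence $\log\Gamma$, by at most

$$\sigma\triangleq\frac{6\log p}{\mu\sqrt{2n_2\log p}}=\Theta(\lambda).$$

Define

$$\alpha\triangleq\max\Big\{1,\frac2\varepsilon\log\frac{\mathrm e}\delta\Big\},\quad \Gamma_1\triangleq\frac{\mathrm e^{-\alpha\sigma}}{\alpha^2\sigma^2},\quad \Gamma_0\triangleq\Gamma_1\delta^{2\sigma/\varepsilon},\quad \omega\triangleq\frac1{1+(\Gamma/\Gamma_0)^{\varepsilon/(2\sigma)}}.\tag{20}$$

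With probability $1-\omega$, abort and reject all of $\mathcal L$. Otherwise, accept each $e\in\mathcal L$ independently with probability $1/(1+\mathrm e^{-h_e})$.

The output consists of the pairs accepted in either stage. Computing the sums (2) dominates the running time.

### B. Privacy

Fix $\mathbf X_1$ and data sets $\mathbf X_2,\mathbf X_2'$ that differ in one sample. Primes denote quantities computed from $\mathbf X_2'$. Stage 1 is the same for both data sets.

Let $Q$ be the law of the accepted subset of $\mathcal L$ when there is no abort. The outcome of Stage 2 lies in a family $\mathcal E$ of subsets with probability

$$\omega Q(\mathcal E)+(1-\omega)\mathbf 1\{\emptyset\in\mathcal E\}.$$

The log-odds of $\omega$ and $\omega'$ differ by at most $\varepsilon/2$. Hence $\omega\le\mathrm e^{\varepsilon/2}\omega'$ and $1-\omega\le\mathrm e^{\varepsilon/2}(1-\omega')$. If $\Gamma\ge\Gamma_1$, then $\omega\le\delta$ and (4) follows. If $\Gamma<\Gamma_1$, it suffices to prove

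$$Q(\mathcal E)\le\mathrm e^{\varepsilon/2}Q'(\mathcal E)+\delta .\tag{21}$$

Let $B_e$ indicate the less likely decision about $e$ under $Q$, with ties broken arbitrarily. Then $\mathbb E_QB_e\le\mathrm e^{-|h_e|}$. For some numbers $u_e$ with $|u_e|\le\sigma$,

$$\frac{Q'}{Q}=\prod_{e\in\mathcal L}\frac{\mathrm e^{u_eB_e}}{\mathbb E_Q\,\mathrm e^{u_eB_e}}.$$

Using $1+y\le\mathrm e^y$, then $\mathrm e^y-1-y\le y^2\mathrm e^{|y|}/2$ and $\alpha\ge1$, we obtain

$$\log\mathbb E_Q\Big[\Big(\frac Q{Q'}\Big)^{\alpha}\Big]\le\sum_{e\in\mathcal L}\mathbb E_Q[B_e]\Big(\mathrm e^{-\alpha u_e}-1+\alpha(\mathrm e^{u_e}-1)\Big)\le\Gamma\alpha^2\sigma^2\mathrm e^{\alpha\sigma}\le1 .$$

Markov's inequality gives $Q[Q/Q'>\mathrm e^{\varepsilon/2}]\le\mathrm e^{1-\alpha\varepsilon/2}\le\delta$. This proves (21), so the decoder is private on all data sets.

### C. Accuracy

By Lemma 2, the expected number of wrong decisions in Stage 1 is at most

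$$k\,p^{-(\kappa-\zeta+c)+o(1)}+p^2\,p^{-(2-\zeta+c)+o(1)}=p^{\zeta-c+o(1)}.$$

Call an edge *exceptional* if $D_e^2>\kappa-b+c$, and a non-edge *exceptional* if $D_e^2>2-b+c$. By Lemma 2, the expected number of exceptional pairs is at most $p^{b-c+o(1)}$.

Let $e\in\mathcal L$ be a pair that is not exceptional. If it is a non-edge, then $h_e\le-3\log p$. If it is an edge, then (18) gives $h_e\ge3\log p$. In both cases it contributes at most $p^{-3}$ to $\Gamma$, and $Q$ decides it wrongly with probability at most $p^{-3}$.

Consequently, both $\mathbb E\Gamma$ and the expected number of wrong decisions under $Q$ are at most

$$p^{b-c+o(1)}+p^{-1}=p^{b-c+o(1)}.$$

Since $b\le\zeta$, the decoder without the abort step makes $o(1+z)$ errors in expectation. By Markov's inequality its error probability vanishes. This part of the argument also applies with $b=\zeta$, which proves the unconstrained statement.

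Finally, $\sigma=\Theta(\lambda)\to0$ and $\log(1/\delta)=O(\log p)$ imply $\Gamma_0=p^{2\beta+o(1)}$. Since $b\le2\beta$, we have $\Gamma\le\Gamma_0/2$ with probability $1-o(1)$. On that event, the probability of an abort is at most $2^{-\varepsilon/(2\sigma)}=o(1)$. ∎

## Appendix C: Proof of Theorem 2

### A. Private Decisions and Rare Deviations

The next lemma bounds the change in a private decoder's average acceptance rate when each $S_2^e$ is reweighted toward atypical values. The change is small if many more than $n_2$ pairs are expected to take those values.

**Lemma 3.** *Let both layers have the same graph, with $\lambda d\le1/4$, and let $\mathcal S$ be a set of $N$ pairs. For $e\in\mathcal S$, let $w_e\in[0,K_1]$ be a function of $S_1^e$ and let $\phi_e\in[0,K_2]$ be a function of $S_2^e$, each with mean one. Put $K=K_1K_2$. Then*

$$\operatorname{Var}\Big(\frac1N\sum_{e\in\mathcal S}w_e\phi_e\Big)\le\frac{5K}N .\tag{22}$$

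*Moreover, every $(\varepsilon,\delta)$-private decoder satisfies*

$$\Big|\frac1N\sum_{e\in\mathcal S}\mathbb E\big[\mathbf 1\{e\in\hat E\}\,w_e(\phi_e-1)\big]\Big|\le3(\mathrm e^\varepsilon-1)\sqrt{\frac{n_2K}N}+4n_2\delta .\tag{23}$$

*Proof.* We begin with (23). Reveal the samples of layer 2 one at a time, and write $\phi_e-1=\sum_{j=1}^{n_2}\xi_{j,e}$ as the sum of its Doob martingale increments. Given the earlier samples, $\xi_{j,e}$ is a centered function of the binary variable $X_{2,j}^e$. Therefore

$$\xi_{j,e}=c_{j,e}\,(X_{2,j}^e-m_e),$$

where $c_{j,e}$ depends only on the earlier samples of layer 2. The increments are orthogonal and the martingale is nonnegative with mean one, so

$$\sum_j\mathbb E\,c_{j,e}^2=\frac{\operatorname{Var}\phi_e}{1-m_e^2}\le\frac98K_2,\qquad \mathbb E|\xi_{j,e}|\le2 .\tag{24}$$

For a set $A$ of pairs, let $T_j(A)\triangleq\sum_{e\in A\cap\mathcal S}w_e\xi_{j,e}$. The left side of (23) equals $N^{-1}|\sum_j\mathbb E\,T_j(\hat E)|$.

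Let $\hat E_j$ be the decoder's output after $X_{2,j}$ is replaced by an independent copy. Condition on all the samples and on the copy, so that $T_j$ is a fixed function. Apply (4) in both directions to the positive and negative parts of $T_j$, and then remove the conditioning. This gives

$$\big|\mathbb E\,T_j(\hat E)-\mathbb E\,T_j(\hat E_j)\big|\le(\mathrm e^\varepsilon-1)\,\mathbb E|T_j(\hat E_j)|+2\delta\,\mathbb E\max_A|T_j(A)|.\tag{25}$$

By (24) and the independence of the layers, the last term is at most $4N\delta$.

The sample $X_{2,j}$ is independent of the collection formed by $\hat E_j$, $\mathbf X_1$ and the earlier samples of layer 2. Hence $\mathbb E\,T_j(\hat E_j)=0$. Conditioning on that collection and applying (16) gives

$$\mathbb E\,T_j(\hat E_j)^2\le4\sum_{e\in\mathcal S}\mathbb E[w_e^2]\,\mathbb E[c_{j,e}^2]\le4K_1\sum_{e\in\mathcal S}\mathbb E\,c_{j,e}^2 .$$

The Cauchy–Schwarz inequality and (24) now yield $\sum_j\mathbb E|T_j(\hat E_j)|\le\sqrt{\tfrac92n_2NK}$. Summing (25) over $j$ proves (23).

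For (22), take the Doob martingale of $w_e\phi_e$ over all $n_1+n_2$ samples. Its increments have the same form as above. Orthogonality and (16) give

$$\operatorname{Var}\Big(\sum_{e\in\mathcal S}w_e\phi_e\Big)\le4\sum_{e\in\mathcal S}\frac{\operatorname{Var}(w_e\phi_e)}{1-m_e^2}\le\frac92NK.\qquad∎$$

### B. The Ensemble and the Acceptance Profile

We may assume $r_1>0$. Indeed, the decoder can ignore additional samples. If (11) holds at $r_1=0$, it also holds for small positive $r_1$, as the choice $x=\sqrt{r_1}$ in (9) shows.

We may also assume $|\hat E|\le2k_c$. A larger output always fails, and replacing it by the empty set preserves privacy.

Let $G$ be uniform among the graphs on $V_c$ with exactly $k_c$ edges and maximum degree at most $d$. Let $e$ be a uniform edge of $G$, and put $F\triangleq G-e$. The nodes outside $V_c$ are isolated. Both $(G,G)$ and $(F,F)$ belong to $\bar{\mathcal I}$.

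Given $F$, the pair $e$ is uniform on the set $\mathcal A(F)$ of non-edges in $V_c$ whose addition respects the degree bound. At most $2k_c/d\le q/2$ nodes have degree $d$, and $\kappa<2$. Therefore

$$|\mathcal A(F)|\ge\binom{\lceil q/2\rceil}2-k_c=\Omega(p^2).$$

Adding edges greedily and using the same count shows that the ensemble is nonempty.

The likelihood ratio of the data under $(G,G)$ and $(F,F)$ is proportional to $\exp(\lambda(S_1^e+S_2^e))$. Consequently,

$$g_{F,e}(s_1,s_2)\triangleq\mathbb P\big[e\in\hat E\mid S_1^e=s_1,\ S_2^e=s_2\big]\tag{26}$$

is the same under both models.

We average (26) against test distributions. Let $\nu_{i,m}$ be the law of a sum of $n_i$ independent signs of mean $m$. Write $m_e^G$ and $m_e^F$ for the correlations of $e$ under $G$ and $F$. For a fixed real $x$, put $m'=xm_e^G/\sqrt{r_i}$. Let $\pi_i^x$ be $\nu_{i,m'}$ conditioned on

$$|s-n_im'|\le\sqrt{n_i}\,(\log p)^{1/4}.$$

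This event has probability $1-o(1)$ by Chebyshev's inequality.

Let $m\in\{m_e^G,m_e^F\}$. Set $x_0=\sqrt{r_i}$ in the first case and $x_0=0$ in the second. Lemma 1 gives $m=(x_0/\sqrt{r_i}+o(1))\lambda$. The Kullback–Leibler divergence between signs of means $m'$ and $m$ is $\mathrm{KL}(m'\|m)=(m'-m)^2/2+o(\lambda^2)$. Thus, on the support of $\pi_i^x$,

$$\log\frac{\nu_{i,m'}(s)}{\nu_{i,m}(s)}=n_i\mathrm{KL}(m'\|m)+(s-n_im')(\operatorname{artanh}m'-\operatorname{artanh}m)=\big((x-x_0)^2+o(1)\big)\log p .\tag{27}$$

Define the *acceptance profile*

$$\bar g(x,y)\triangleq\mathbb E_{F,e}\sum_{s_1,s_2}\pi_1^x(s_1)\,\pi_2^y(s_2)\,g_{F,e}(s_1,s_2),\tag{28}$$

and the exponents

$$a_1(x,y)\triangleq\kappa-(x-\sqrt{r_1})^2-(y-\sqrt{r_2})^2,\qquad a_0(x,y)\triangleq2-x^2-y^2 .\tag{29}$$

By (26), the profile has two representations of the form

$$\bar g(x,y)=\mathbb E\Big[\frac1N\sum_{e\in\mathcal S}\mathbf 1\{e\in\hat E\}\,w_e\phi_e\Big],\qquad N=|\mathcal S|.\tag{30}$$

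- In the *edge representation*, we condition on $G$, draw the data from $(G,G)$, and let $\mathcal S$ be the edge set of $G$.
- In the *non-edge representation*, we condition on $F$, draw the data from $(F,F)$, and let $\mathcal S=\mathcal A(F)$.

In both, $w_e$ and $\phi_e$ are the densities of $\pi_1^x$ and $\pi_2^y$ with respect to the actual laws of $S_1^e$ and $S_2^e$. By (27), Lemma 3 applies conditionally on the graph, with

$$K/N\le p^{-a_1(x,y)+o(1)}\qquad\text{and}\qquad K/N\le p^{-a_0(x,y)+o(1)},\tag{31}$$

respectively.

### C. Constraints on the Profile

*Constraints from accuracy.* Let $M=N^{-1}\sum_{e\in\mathcal S}w_e\phi_e$, which has mean one given the graph. When the decoder succeeds, the wrongly decided pairs contribute at most $zK/N$ to $M$. When it fails, they contribute at most $M$. By (22), their expected contribution is at most

$$zK/N+\mathsf P+\sqrt{5K/N}.$$

Averaged over the graph, this contribution equals $1-\bar g$ in the edge representation and $\bar g$ in the non-edge representation. Since $\zeta\ge0$, we obtain

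$$a_1(x,y)>\zeta\quad\Longrightarrow\quad\bar g(x,y)\ge1-\mathsf P-o(1),\tag{32}$$

$$a_0(x,y)>\zeta\quad\Longrightarrow\quad\bar g(x,y)\le\mathsf P+o(1).\tag{33}$$

Using $|\hat E|\le2k_c$ in the non-edge representation gives

$$a_0(x,y)>\kappa\quad\Longrightarrow\quad\bar g(x,y)=o(1).\tag{34}$$

At $(\sqrt{r_1},\sqrt{r_2})$, the test distributions are within $o(1)$ in total variation of the actual laws under $(G,G)$. A successful decoder finds at least $(1-\theta)k_c$ edges of $G$. Hence

$$\bar g(\sqrt{r_1},\sqrt{r_2})\ge(1-\theta)(1-\mathsf P)-o(1).\tag{35}$$

*Constraints from privacy.* We have $n_2=p^{2\beta+o(1)}$, $\mathrm e^\varepsilon=p^{o(1)}$ and $n_2\delta\to0$. Suppose that $a_1(x,y)>2\beta$. By (23) and (31), replacing $\phi_e$ by $1$ changes the edge representation by $o(1)$. The resulting quantity does not depend on $y$. The same replacement is valid at $(x,\sqrt{r_2})$, because $a_1(x,\sqrt{r_2})\ge a_1(x,y)$.

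This argument and its counterpart for the non-edge representation give

$$a_1(x,y)>2\beta\quad\Longrightarrow\quad\bar g(x,y)=\bar g(x,\sqrt{r_2})+o(1),\tag{36}$$

$$a_0(x,y)>2\beta\quad\Longrightarrow\quad\bar g(x,y)=\bar g(x,0)+o(1).\tag{37}$$

### D. Completion of the Proof

For $x\in J$, let $L_0(x)$ and $L_1(x)$ be the first and second square roots in (9). Suppose that both are positive and that their sum exceeds $\sqrt{r_2}$. Then $y=\sqrt{r_2}\,L_0/(L_0+L_1)$ satisfies

$$a_0(x,y)>b\qquad\text{and}\qquad a_1(x,y)>b .\tag{38}$$

*Case 1: $\zeta<\kappa$.* Since $r_1<R_0(\zeta)$, the points that satisfy both inequalities in (8) strictly are dense in $J$. By (11), one such point $x$ has $L_0(x)+L_1(x)>\sqrt{r_2}$. Both terms are positive, so we can choose $y$ as in (38). We also have $a_1(x,\sqrt{r_2})>\zeta$ and $a_0(x,0)>\zeta$.

If $b=\zeta$, then (32) and (33) both apply at $(x,y)$ and give $1-\mathsf P\le\mathsf P+o(1)$.

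If $b=2\beta<\zeta$, then (32), (36), (37) and (33) give

$$1-\mathsf P-o(1)\le\bar g(x,\sqrt{r_2})=\bar g(x,y)+o(1)=\bar g(x,0)+o(1)\le\mathsf P+o(1).$$

In both subcases, $\mathsf P\ge\frac12-o(1)$.

*Case 2: $\zeta=\kappa$.* Now $J$ consists of the single point $x=\sqrt{r_1}$, and $a_0(x,0)=2-r_1>\kappa$.

If $b=\kappa$, then (11) says that $a_0(x,\sqrt{r_2})>\kappa$. Thus $\bar g(x,\sqrt{r_2})=o(1)$ by (34).

If $b=2\beta<\kappa$, then $L_0(x)$ and $L_1(x)$ are positive, and (11) provides a $y$ satisfying (38). By (36), (37) and (34),

$$\bar g(x,\sqrt{r_2})=\bar g(x,y)+o(1)=\bar g(x,0)+o(1)=o(1).$$

In both subcases, (35) forces $\mathsf P\to1$.

The subcases with $b=\zeta$ did not use privacy, so they also prove the statement for unconstrained decoders. ∎

## References

[1] S. L. Lauritzen, *Graphical Models*. Clarendon Press, 1996.

[2] X. Chen, F. J. Slack, and H. Zhao, "Joint analysis of expression profiles from multiple cancers improves the identification of microRNA–gene interactions," *Bioinformatics*, vol. 29, no. 17, pp. 2137–2145, 2013.

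[3] S. Sihag and A. Tajer, "Approximate recovery of Ising models with side information," in *Proc. IEEE International Symposium on Information Theory*, 2020.

[4] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, no. 3–4, 2014.

[5] N. P. Santhanam and M. J. Wainwright, "Information-theoretic limits of selecting binary graphical models in high dimensions," *IEEE Transactions on Information Theory*, vol. 58, no. 7, pp. 4117–4134, 2012.

[6] J. Scarlett and V. Cevher, "On the difficulty of selecting Ising models with approximate recovery," *IEEE Transactions on Signal and Information Processing over Networks*, vol. 2, no. 4, pp. 625–638, 2016.

[7] S. Sihag and A. Tajer, "Structure learning with side information: Sample complexity," in *Proc. Advances in Neural Information Processing Systems*, 2019.

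[8] J. Kim and S. Park, "Transfer learning in high-dimensional Ising models," arXiv:2607.03005, 2026.

[9] P. Ji and J. Jin, "UPS delivers optimal phase diagram in high-dimensional variable selection," *The Annals of Statistics*, vol. 40, no. 1, 2012.

[10] C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov, "Variable selection with Hamming loss," *The Annals of Statistics*, vol. 46, no. 5, 2018.

[11] H. Zhang, G. Kamath, J. Kulkarni, and Z. S. Wu, "Privately learning Markov random fields," in *Proc. International Conference on Machine Learning*, 2020, arXiv:2002.09463.

[12] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *Proc. ACM Symposium on Theory of Computing*, 2014.

[13] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *Proc. IEEE Symposium on Foundations of Computer Science*, 2015.

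[14] T. Steinke and J. Ullman, "Tight lower bounds for differentially private selection," in *Proc. IEEE Symposium on Foundations of Computer Science*, 2017.

[15] E. Ullah, M. Menart, R. Bassily, C. Guzmán, and R. Arora, "Public-data assisted private stochastic optimization: Power and limitations," in *Proc. Advances in Neural Information Processing Systems*, 2024.

[16] N. Peter, E. Tsfadia, and J. Ullman, "Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes," in *Proc. Conference on Learning Theory*, 2024.

[17] C. Dwork and J. Lei, "Differential privacy and robust statistics," in *Proc. ACM Symposium on Theory of Computing*, 2009.

[18] E. Cohen and X. Lyu, "The target-charging technique for privacy analysis across interactive computations," in *Proc. Advances in Neural Information Processing Systems*, 2023.

[19] R. B. Griffiths, "Correlations in Ising ferromagnets. I," *Journal of Mathematical Physics*, vol. 8, 1967.

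[20] M. E. Fisher, "Critical temperatures of anisotropic Ising lattices. II. General upper bounds," *Physical Review*, vol. 162, 1967.

[21] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.
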